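# Parameters with a Universally Least Favorable Family of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample is taken from an arbitrary distribution on a compact metric space, and the loss depends on the distribution through a weakly continuous parameter with values in $\mathbb R^k$. We determine when one continuous family of priors on the level sets of the parameter is least favorable for every loss and every sample size. This happens if and only if a randomization reduces the problem exactly to a multinomial problem with at most $k+1$ cells, observed up to a group of permutations of the cells. For real parameters, continuity of the family is automatic. Apart from monotone transformations, the only such parameters are the means and an explicitly described class of quadratic functionals. Among continuous, location invariant, scale equivariant measures of spread on $[0,1]$, they are exactly the multiples of $(E|X-X'|^r)^{1/r}$ with $r\ge1$. Minimax estimators of the variance and of Gini's mean difference follow, for every sample size, from those for the binomial problem.

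*AMS subject classifications.* Primary 62C20; Secondary 62B05, 62B15, 62G05.

*Key words and phrases.* Minimax, nonparametric, least favorable distribution, partial sufficiency, U-statistic, mean difference.

## 1. Introduction and Summary.

We ask which nonparametric problems can be replaced by a parametric problem with no change in minimax risk, whatever the loss and the sample size.

Consider first the mean of a distribution $F$ on $[0,1]$. Hodges and Lehmann (1950) found that the Bernoulli distributions are least favorable for squared error loss. The loss plays no real part in this. If each observation $X_i$ is replaced by a coin toss with success probability $X_i$, the result is a Bernoulli sample with the same mean. So every decision problem about the mean is a binomial problem.

Ferguson and Kuo (1994) took up the variance. They conjectured that the Bernoulli distributions are again least favorable, and proved it for two quadratic losses and certain $n\le13$. They also remarked that the minimax property appears to be delicate. This raises the question of which parameters behave like the mean, and whether families other than the Bernoulli can play the same role.

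Let $\mathcal X$ be a compact metric space, and let $\mathcal F$ be the set of all distributions on $\mathcal X$, with the weak topology. A *parameter* is a nonconstant continuous map $\tau:\mathcal F\to\mathbb R^k$. For each value $t$ of $\tau$, let $\pi_t$ be a prior on $\mathcal F$ concentrated on $\{F:\tau(F)=t\}$, and put

$$M_t^n=\int F^n\,\pi_t(dF).$$

Take a finite action space and a bounded loss $L(t,a)$. The minimax risk in the model $\{M_t^n\}$, with randomized rules allowed, is at most the minimax risk for a sample of size $n$ from an unknown $F\in\mathcal F$. We call the family $(\pi_t)$ *universally least favorable* if the two are equal for every $n$ and every such $L$. We call it *continuous* if $t\mapsto\pi_t$ is weakly continuous. The family may not depend on $n$ or $L$, but nothing is assumed about the distributions on which it is concentrated.

Our main result, Theorem 3.1, is that a continuous universally least favorable family exists only in the following situation, and always in it. There are a set $S$ of at most $k+1$ points and a group $G$ of permutations of $S$. The values of $\tau$ correspond one to one to the $G$-orbits of distributions on $S$. From a sample from any $F$, one can generate the $G$-orbit of the counts in a sample of the same size from a distribution on $S$ with the same value of $\tau$.

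For real $\tau$, continuity of the family need not be assumed, and only two reduced problems can occur. One is the binomial problem of Hodges and Lehmann. The other is the problem studied by Ferguson and Kuo, in which $W$ is binomial, $\min(W,n-W)$ is observed, and $p(1-p)$ is the parameter. Theorem 4.1 lists the parameters that lead to each. Theorem 4.2 shows that the measures of spread on $[0,1]$ having a universally least favorable family are exactly the multiples of $(E|X-X'|^r)^{1/r}$, $r\ge1$, where $X$ and $X'$ are independent with distribution $F$.

Thus the variance and Gini's mean difference have such a family. The mean absolute deviation, the third and fourth central moments, the covariance, and the pair consisting of mean and variance have none. These negative statements do not exclude a simple least favorable prior for a particular loss or sample size.

The proof has three stages. In Section 2, we show that averaging over $\pi_t$ preserves polynomial functionals and the positivity of their kernels. This yields a finite set $S$ on which the unbiased estimators of functions of $\tau$ are closed under multiplication. In Section 3, a count of lattice points determines the size of $S$, and a large deviation argument produces the group. In Section 4, we treat real parameters and give the minimax estimators.

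The closest earlier notion is that of Hájek (1967). He calls a statistic sufficient for $\tau$ if its distribution depends only on $\tau$ and it is sufficient for a family of mixtures such as $\{M_t^n\}$. Basu (1978) reviews this definition and its relation to invariance. Theorem 3.1 identifies what such a reduction can be in the nonparametric model when the priors do not depend on $n$. Huber and Strassen (1973) obtain pairs of distributions that are least favorable for all sample sizes in testing between two classes. Finite-sample inference for the variance of a bounded variable is treated by Maurer and Pontil (2009) and Martinez-Taboada and Ramdas (2026), by means of concentration inequalities.

## 2. Polynomials and the Averaging Operator.

From here through Lemma 3.4, $(\pi_t)$ is a continuous universally least favorable family for $\tau$. For finite $S\subset\mathcal X$, let $\Delta_S$ be the simplex of distributions on $S$.

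Let $\mathcal P_n$ be the space of functions $f(F)=\int u\,dF^n$ with $u$ continuous on $\mathcal X^n$. Each $f\in\mathcal P_n$ has a unique symmetric kernel (Halmos (1946)), given by the polarization formula

$$U_f^n(x_1,\dots,x_n)=\frac1{n!}\sum_{\emptyset\ne I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n f(F_I), \tag{2.1}$$

where $F_I$ is the empirical distribution of $(x_i)_{i\in I}$. The finitely supported distributions are dense in $\mathcal F$. Hence (2.1) shows that a continuous function on $\mathcal F$ belongs to $\mathcal P_n$ if it is a polynomial of degree at most $n$ on every $\Delta_S$. The spaces $\mathcal P_n$ increase, and their union is dense in $C(\mathcal F)$ by the Stone–Weierstrass theorem.

Let $\mathcal A_n$ consist of the members of $\mathcal P_n$ that are functions of $\tau$, and let $\mathcal A$ be the algebra $\bigcup_n\mathcal A_n$. Define the averaging operator by

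$$\rho f(F)=\int f\,d\pi_{\tau(F)}.$$

If $\tau(F)\ne\tau(F')$, the two priors differ, so $\rho f(F)\neq\rho f(F')$ for some $n$ and some $f\in\mathcal P_n$.

The first lemma starts from the separation argument used in the comparison of experiments (Blackwell (1953)). A further step is needed because the loss cannot distinguish between distributions with the same value of $\tau$.

**Lemma 2.1.** *If $f\in\mathcal P_n$, then $\rho f\in\mathcal A_n$. If $0\le U_f^n\le1$, then $0\le U_{\rho f}^n\le1$.*

**Proof.** By linearity we may assume $0\le U_f^n\le1$. Given $F_1,\dots,F_N$, let $K$ be the compact convex set of vectors $(\int\delta\,dF_i^n)_{i\le N}$, where $\delta:\mathcal X^n\to[0,1]$ is measurable. We claim that

$$(\rho f(F_i))_{i\le N}\in K. \tag{2.2}$$

Suppose first that the values $t_i=\tau(F_i)$ are distinct. If (2.2) fails, there are numbers $c_i$ and $\epsilon>0$ such that

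$$\sum_i c_i\Big(\int\delta\,dF_i^n-\rho f(F_i)\Big)\ge\epsilon\quad\text{for all }\delta .$$

Take actions $a=0,1$. Put $L(t_i,a)=c_i(a-\rho f(F_i))$, and $L(t,a)=0$ for all other $t$. Every rule has maximum risk at least $\epsilon/N$ over $\mathcal F$. In the model $\{M_t^n\}$, the rule that takes action 1 with probability $U_f^n$ has risk identically zero. This is a contradiction.

Next let $\tau(F)\ne\tau(F')$, and put $F^{s}=(1-s)F+sF'$ for $0\le s\le1$. By continuity, $\tau(F^s)$ takes infinitely many values. Choose $n+2$ points $s$ at which the values are distinct. By the case just proved, $\rho f(F^s)$ agrees at these points with a polynomial in $s$ of degree at most $n$. At any other $s$, the value of $\tau$ differs from at least $n+1$ of the chosen values, so the same polynomial gives $\rho f(F^s)$ there too. Thus

$$s\mapsto\rho f(F^s)\ \text{ is a polynomial on }[0,1]. \tag{2.3}$$

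This holds for every $n$ and every $f\in\mathcal P_n$, and for some $f$ the polynomial is not constant. Hence $s\mapsto\tau(F^s)$ is finite-to-one.

It follows that arbitrary $F_1,\dots,F_N$ can be approximated in total variation by distributions with distinct values of $\tau$. Since $K$ is closed and $\rho f$ is continuous, (2.2) holds in general.

For finite $S$, compactness of $[0,1]^{S^n}$ now gives a single $\delta$ with $\rho f(F)=\int\delta\,dF^n$ for all $F\in\Delta_S$. Therefore $\rho f\in\mathcal P_n$. Its kernel on $S^n$ is the symmetrization of $\delta$, and so lies in $[0,1]$. ∎

In particular,

$$\tau(F)=\tau(F')\quad\text{if and only if}\quad f(F)=f(F')\text{ for all }f\in\mathcal A. \tag{2.4}$$

**Remark 2.1.** For real $\tau$, every universally least favorable family is continuous. The proof of (2.3) did not use continuity of the family. Apply it to a segment joining a minimizer and a maximizer of $\tau$. The map $s\mapsto\tau(F^s)$ is a quotient map onto $\tau(\mathcal F)$. So $\int f\,d\pi_t$ is continuous in $t$ for $f\in\bigcup_n\mathcal P_n$, and hence for all $f\in C(\mathcal F)$.

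Define the *rank* of a finite set $S$ to be the largest number of members of $\mathcal A$ that are algebraically independent on $\Delta_S$. Equivalently, it is the largest rank of a Jacobian matrix on $\Delta_S$ of finitely many members of $\mathcal A$. If the rank is $d$, these functions are jointly one-to-one on some $d$-dimensional disc, and so is $\tau$. Invariance of domain then gives $d\le k$.

From now on $d$ denotes the largest rank, and a set of rank $d$ is called *full*. By (2.4), $1\le d\le k$.

**Lemma 2.2.** *If $S$ is full, restriction to $\Delta_S$ is one-to-one on $\mathcal A$. Moreover, $\dim\mathcal A_n\le\binom{n+d}{d}$.*

**Proof.** Choose $f_1,\dots,f_d\in\mathcal A$ and a $d$-dimensional flat disc $E\subset\Delta_S$ on which they are algebraically independent. A nonzero $f\in\mathcal A$ is nonzero on $\Delta_{S'}$ for some finite $S'\supset S$. By maximality of $d$, it satisfies there a polynomial relation

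$$\sum_j c_j(f_1,\dots,f_d)f^j=0.$$

After division by a power of $f$, we may assume $c_0\ne0$. If $f$ vanished on $E$, so would $c_0(f_1,\dots,f_d)$, contrary to independence. Thus restriction to $E$ is one-to-one, which gives both statements. ∎

Call a finite set *occupied* if it lies in the support of some $F'$ belonging to the support of some $\pi_t$. Subsets of occupied sets are occupied.

For a symmetric continuous function $u=U_f^n$, put $\Pi u=U_{\rho f}^n$. By Lemma 2.1, $\Pi$ is a positive linear operator with $\Pi1=1$. It projects onto the kernels of the members of $\mathcal A_n$. The first part of the next lemma uses a standard property of positive projections; see Seever (1966).

**Lemma 2.3.** *If $f\in\mathcal A_n$, $u=U_f^n$, and $S$ is occupied, then $\Pi(u^2)=u^2$ on $S^n$. There exists a set that is both full and occupied.*

**Proof.** Positivity gives $\Pi(u^2)\ge(\Pi u)^2=u^2$. Since $\rho\rho=\rho$, the two sides have the same integral under $M_t^n$. They are continuous, so they agree on the support of $M_t^n$. That support contains $(\operatorname{supp}F')^n$ whenever $F'\in\operatorname{supp}\pi_t$. This proves the first statement.

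For such an $F'$ and any $F$ with $\tau(F)=t$, we obtain

$$\int u^2\,dF'^n=\int\Pi(u^2)\,dF'^n=\int\Pi(u^2)\,dF^n\ge\int u^2\,dF^n. \tag{2.5}$$

The means of $u$ under $F$ and $F'$ are equal, so the variances are ordered in the same way.

Take $f_1,\dots,f_d\in\mathcal A_m$ that are independent on some full set. Let $\Gamma(F)$ be the covariance matrix under $F$ of the functions $x\mapsto m\int U_{f_i}^m(x,\cdot)\,dF^{m-1}$. It is continuous in $F$. By Hoeffding (1948), it is the limit of $n$ times the covariance matrix of the $U_{f_i}^n$. For $F$ with finite support $S$, it is positive definite exactly when the Jacobian of $(f_1,\dots,f_d)$ on $\Delta_S$ has rank $d$ at $F$.

Choose $F$ with $\Gamma(F)$ positive definite, and choose $F'\in\operatorname{supp}\pi_{\tau(F)}$. Applying (2.5) to linear combinations of the $f_i$ gives $\Gamma(F')\ge\Gamma(F)$. Hence $\Gamma$ is positive definite at some finitely supported approximation to $F'$ with support inside that of $F'$. This finite support is full and occupied. ∎

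## 3. Reduction to the Multinomial Case.

In this section, we fix a full occupied set $S$ of smallest size. We identify $\mathcal A$ with its restriction to $\Delta_S$, as Lemma 2.2 allows. Symmetric functions on $S^n$ are functions of the count vector $w\in\mathbb N^S$, $\sum w_i=n$.

By Lemma 2.3, the kernels of the members of $\mathcal A_n$ form an algebra of functions of $w$ containing the constants. So the count vectors are partitioned into *classes*, and these kernels are exactly the functions constant on classes. This has two consequences.

* The number of classes is $\dim\mathcal A_n\le\binom{n+d}{d}$.
* The multinomial probability of a class, as a function of $p\in\Delta_S$, belongs to $\mathcal A_n$.

For fixed $f\in\mathcal A_m$ and $n\ge m$, we may write

$$U_f^n(w)=f^{(n)}(w/n), \tag{3.1}$$

where $f^{(n)}$ is a polynomial of degree at most $m$ whose coefficients converge to those of $f$. This follows by writing $f$ as a homogeneous polynomial and replacing powers by falling factorials. We use the same notation for vectors of members of $\mathcal A$.

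**Lemma 3.1.** *The set $S$ has exactly $d+1$ points.*

**Proof.** Let $l=|S|-1$, so that $l\ge d$, and suppose $l>d$. Use $l$ of the probabilities as coordinates on $\Delta_S$. Let $\mathbf f=(f_1,\dots,f_d)$ be independent members of $\mathcal A$. Order the coordinates as $p=(p^{(1)},p^{(2)})$, with $p^{(1)}\in\mathbb R^d$, so that $\partial\mathbf f/\partial p^{(1)}$ is nonsingular at some interior point. There are a small cube $Q$ about that point and a constant $C$ such that, for large $n$ and $p,q\in Q$,

$$\mathbf f^{(n)}(p)=\mathbf f^{(n)}(q)\quad\text{implies}\quad|p^{(1)}-q^{(1)}|\le C|p^{(2)}-q^{(2)}|. \tag{3.2}$$

Divide the grid $Q\cap n^{-1}\mathbb Z^l$ into slabs. In a slab, $p^{(1)}$ is free, the next coordinate takes $J$ consecutive values, and the remaining coordinates are fixed. Discard the $O(n^{l-1})$ points left over. A slab has at least $cJn^d$ points, where $c>0$ depends only on $Q$. Fix $J$ so large that this is at least twice the number of classes for all large $n$.

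Then at least half the points of each slab share their class with another point of the slab. By (3.1) and (3.2), two such points differ by $v/n$, where $v$ is a nonzero integer vector with $|v|\le(C+1)J$. So for one such $v$, some $c'>0$, and infinitely many $n$, the polynomial map

$$\mathbf f^{(n)}(p+v/n)-\mathbf f^{(n)}(p)$$

vanishes at $c'n^l$ or more grid points. A nonzero polynomial of bounded degree has only $O(n^{l-1})$ zeros on the grid. Hence this map vanishes identically for infinitely many $n$. Multiplying by $n$ and passing to the limit, we find that $\mathbf f$ is constant along lines in the direction $v$.

Every such line that meets $\Delta_S$ meets its boundary. So $\mathbf f(\Delta_S)$, which has positive measure in $\mathbb R^d$, is the union of the images of the proper faces. One of these faces therefore has rank $d$, contrary to the choice of $S$. ∎

Let $G$ be the group of permutations of $S$ that leave every member of $\mathcal A$ invariant on $\Delta_S$. We next show that, off a hypersurface, $\mathcal A$ separates the orbits of $G$.

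Keep $\mathbf f=(f_1,\dots,f_d)$ independent. The fraction field of $\mathcal A$ lies in the field of rational functions on $\Delta_S$, so it is a finite extension of $\mathbb R(\mathbf f)$. Choose a primitive element $f_0\in\mathcal A$, and put $\phi=(f_0,\mathbf f)$. Let $P(\phi)=0$ be the minimal equation of $f_0$ with denominators cleared, and let $P_0$ be the derivative of $P$ in its first argument. Then $P_0(\phi)\ne0$ in $\mathcal A$.

The boundary of $\Delta_S$ and the critical points of $\mathbf f$ lie in an algebraic set of dimension less than $d$. Their image under $\mathbf f$ therefore lies in the zero set of a nonzero polynomial $P_1$. Put

$$\beta=P_0(\phi)P_1(\mathbf f).$$

This is a nonzero member of $\mathcal A$.

**Lemma 3.2.** *If $p,p'\in\Delta_S$, $\phi(p)=\phi(p')$ and $\beta(p)\ne0$, then $p'\in Gp$.*

**Proof.** Both points are interior, and $\mathbf f$ gives local coordinates at each. So there is a local diffeomorphism $\psi$ with $\psi(p)=p'$ and $\mathbf f\circ\psi=\mathbf f$. Since $P_0(\phi(p))\ne0$, the implicit function theorem gives $f_0\circ\psi=f_0$ near $p$. Every $f\in\mathcal A$ is a rational function of $\phi$, so $f\circ\psi=f$ on the same neighborhood.

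For $y$ in that neighborhood, every class thus has the same probability under $y$ and under $\psi(y)$. By (3.1), the distribution of $\phi^{(n)}(w/n)$ is the same under both.

Let $D(z\|y)=\sum_i z_i\log(z_i/y_i)$. By Stirling's formula, the probability of $w$ under $y$ is $\exp\{-nD(w/n\,\|\,y)+O(\log n)\}$, uniformly in $w$. There are only polynomially many $w$, so

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big(-\frac1n\log \mathrm P_y\{|\phi^{(n)}(w/n)-\phi(z)|<\epsilon\}\Big)=\min\{D(z'\|y):\phi(z')=\phi(z)\}.$$

The map $\phi$ is one-to-one on a neighborhood of $p$. Outside it, $D(\cdot\|y)$ is bounded away from zero for $y$ close to $p$. So for $y$ and $z$ close to $p$, the minimum is $D(z\|y)$. The same reasoning applies at $p'$. Therefore

$$D(z\|y)=D(\psi(z)\|\psi(y))\quad\text{for $y$ and $z$ near $p$.} \tag{3.3}$$

Subtracting the case $y=p$ gives

$$\sum_i z_i\log\frac{p_i}{y_i}=\sum_i\psi_i(z)\log\frac{p_i'}{\psi_i(y)}.$$

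As $y$ varies, the vectors $(\log(p_i'/\psi_i(y)))_i$ and the vector $(1,\dots,1)$ span $\mathbb R^S$. Also $\sum\psi_i(z)=\sum z_i$. Hence each $\psi_i$ is a linear form in $z$.

Now differentiate (3.3) twice in $z$, in a direction $v$ with $\sum v_i=0$ and all $v_i\ne0$. We get

$$\sum_i\frac{v_i^2}{z_i}=\sum_j\frac{\psi_j(v)^2}{\psi_j(z)}.$$

This is an identity of rational functions on $\{\sum z_i=1\}$. The left side has a pole along each hyperplane $z_i=0$. So each $z_i$ is proportional to some $\psi_j$, and different $i$ give different $j$. Since $\sum\psi_j=\sum z_i$, all the constants of proportionality are 1. Thus $\psi$ is a permutation of coordinates. It fixes each $f\in\mathcal A$ on an open set, hence on all of $\Delta_S$, and so belongs to $G$. ∎

Let $\mathcal I_n$ be the space of $G$-invariant polynomials of degree at most $n$ on $\Delta_S$, and let $\mathcal I=\bigcup_n\mathcal I_n$. Then $\mathcal A_n\subset\mathcal I_n$, and each class is a union of orbits. The dimension of $\mathcal I_n$ is the number of orbits of count vectors, so

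$$\dim\mathcal I_n\sim\frac{n^d}{d!\,|G|}. \tag{3.4}$$

**Lemma 3.3.** *As $n\to\infty$, $\dim\mathcal A_n/\dim\mathcal I_n\to1$.*

**Proof.** For $\eta>0$, let $K_\eta$ be the compact $G$-invariant set $\{p\in\Delta_S:|\beta(p)|\ge\eta\}$. We claim that for large $n$, two count vectors in $nK_\eta$ that are in the same class are in the same orbit.

Otherwise there is a sequence of counterexamples with $w/n\to p$ and $w'/n\to p'$. Then $\phi(p)=\phi(p')$. By Lemma 3.2, we may apply a member of $G$ to $w'$ and assume $p'=p$. For large $n$, the map $\mathbf f^{(n)}$ is one-to-one on a fixed neighborhood of $p$. So $w=w'$, a contradiction.

The upper limit of the proportion of count vectors outside $nK_\eta$ is at most the relative volume of $\{|\beta|\le\eta\}$. This tends to zero with $\eta$, and the lemma follows from (3.4). ∎

**Lemma 3.4.** *For every $m\ge1$, $\mathcal A_m=\mathcal I_m$.*

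**Proof.** Let $g\in\mathcal I_m$ be nonzero. For large $n$, the subspaces $g\mathcal A_n$ and $\mathcal A_n$ of $\mathcal I_{n+m}$ have nonzero intersection, by Lemma 3.3 and (3.4). Thus $g=f'/f''$ with $f',f''\in\mathcal A$.

For any finite $S'\supset S$, this quotient defines a rational function $\tilde g$ on $\Delta_{S'}$. By Lemma 2.2, the map $g\mapsto\tilde g$ is a well defined one-to-one ring homomorphism on $\mathcal I$. We show that $\tilde g$ is a polynomial of degree at most $m$.

The ring of invariants of a finite group has finitely many homogeneous generators, and $\mathcal I_j$ is spanned by products of at most $j$ of them. Let $R$ be a common denominator on $\Delta_{S'}$ for their extensions. There is a constant $C\ge\deg R$ such that $R^j\tilde b$ is a polynomial of degree at most $Cj$ for all $j$ and all $b\in\mathcal I_j$.

Fix $0<\epsilon<1/(C+1)$, and put $j=\lfloor\epsilon N\rfloor$ and $n=Nm+j$. By (3.4), the ratio $\dim(g^N\mathcal I_j)/\dim\mathcal I_n$ has a positive limit as $N\to\infty$. So for large $N$, Lemma 3.3 gives a nonzero $b\in\mathcal I_j$ with $g^Nb=f\in\mathcal A_n$. Write $\tilde g=g_1/g_2$ in lowest terms. On $\Delta_{S'}$,

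$$g_1^N\,(R^j\tilde b)=g_2^N\,R^jf .$$

It follows that $g_2^N$ divides $R^j\tilde b$. Hence $\deg g_2\le C\epsilon<1$, and $g_2$ is constant. Comparing degrees then gives $\deg g_1\le m+(C+1)\epsilon<m+1$, as required.

These polynomials agree as $S'$ varies, so $\tilde g$ is defined at all finitely supported distributions. Choose $F_0\in\Delta_S$ with $f''(F_0)\ne0$. For small $s$, we have $f''((1-s)F_0+sF)\ne0$ for every $F\in\mathcal F$. Lagrange interpolation at $m+1$ such values $s_i$ gives

$$\tilde g(F)=\sum_i c_i\,\frac{f'}{f''}\big((1-s_i)F_0+s_iF\big),$$

with constants $c_i$ not depending on $F$. The right side is continuous on $\mathcal F$. So $\tilde g$ extends to a member of $\mathcal P_m$, and $f''\tilde g=f'$ on $\mathcal F$.

Since $f'$ and $f''$ are functions of $\tau$, averaging gives $f''\rho\tilde g=f'$. By Lemma 2.1, $\rho\tilde g$ belongs to $\mathcal A_m$, and its restriction to $\Delta_S$ is $g$. ∎

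We can now prove the main result.

**Theorem 3.1.** *Let $\mathcal X$ be a compact metric space and let $\tau:\mathcal F\to\mathbb R^k$ be weakly continuous and nonconstant. Then $\tau$ has a continuous universally least favorable family if and only if there are a set $S\subset\mathcal X$ of at most $k+1$ points and a group $G$ of permutations of $S$ such that:*

*(a) $\tau(\Delta_S)=\tau(\mathcal F)$, and the level sets of $\tau$ in $\Delta_S$ are the orbits of $G$;*

*(b) for every $n$ there is a randomized statistic $T_n$ such that, whenever $F\in\mathcal F$, $p\in\Delta_S$ and $\tau(F)=\tau(p)$, the distribution of $T_n$ under $F^n$ is that of the $G$-orbit of a multinomial $(n,p)$ count vector.*

*In that case, the conditional probabilities of $T_n$ given the sample may be taken continuous and symmetric. The uniform distributions on the orbits in $\Delta_S$ form a universally least favorable family, and for this family the minimax risks agree for arbitrary action spaces and nonnegative losses. For $k=1$, continuity of the family need not be assumed.*

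**Proof.** Suppose a family exists, and take $S$ and $G$ as above. Then $|S|=d+1\le k+1$. By Lemma 3.4, the multinomial probability of each orbit $O$ of count vectors extends uniquely to a function $f_O\in\mathcal A_n$. Its kernel $u_O$ is the indicator of $O$ on $S^n$.

By Lemma 2.3, $\Pi(u_O^2)=u_O$ on $S^n$. Both sides are kernels of members of $\mathcal A_n$, so by Lemma 2.2 they agree on $\mathcal X^n$. Hence $u_O\ge0$ everywhere. Lemma 2.2 also gives $\sum_Ou_O=1$. Let $T_n$ equal $O$ with probability $u_O(X_1,\dots,X_n)$, so that

$$\mathrm P_F(T_n=O)=f_O(F).$$

Since $f_O$ is a function of $\tau$, this proves (b).

Invariant polynomials separate the orbits of a finite group. So (2.4) and Lemma 3.4 show that the level sets of $\tau$ in $\Delta_S$ are the orbits.

For the rest of (a), fix $F\in\mathcal F$. Let $g_1,\dots,g_N$ generate the algebra $\mathcal A=\mathcal I$, and put $f=\sum_i(g_i-g_i(F))^2$. Suppose $f>0$ on $\Delta_S$. By (3.1), its kernel is positive on $S^n$ for large $n$. Then $f=\sum_Oc_Of_O$ with all $c_O>0$, which contradicts $f(F)=0$. So $f(p)=0$ for some $p\in\Delta_S$, and (2.4) gives $\tau(p)=\tau(F)$.

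Conversely, assume (a) and (b). For $t=\tau(p)$, let $\pi_t$ be the uniform distribution on $Gp$. It is continuous in $p$, and hence in $t$, since $\tau:\Delta_S\to\tau(\mathcal F)$ is a quotient map. Under $M_t^n$, all sequences in $S^n$ whose counts lie in a given orbit are equally likely.

Given a sample from $F$, generate $T_n$, and then choose uniformly a sequence with counts in $T_n$. The result has distribution $M_{\tau(F)}^n$. Any rule for the model $\{M_t^n\}$ may be applied to it, and its risk at $F$ is then its risk at $\tau(F)$ in that model. So the minimax risks are equal. The last statement is Remark 2.1. ∎

**Corollary 3.1.** *Let $\alpha:\mathcal X\to\mathbb R^k$ be continuous and nonconstant. The mean vector $\int\alpha\,dF$ has a continuous universally least favorable family if and only if the convex hull of $\alpha(\mathcal X)$ is a simplex.*

**Proof.** An affine map on $\Delta_S$ with finite level sets is one-to-one. So (a) implies that the range is a simplex.

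Conversely, choose a preimage of each vertex to form $S$, and let $G$ be trivial. Replace each $X_i$ by a random point of $S$, using the barycentric coordinates of $\alpha(X_i)$ as probabilities. This gives (a) and (b). ∎

The existence of such a family is unaffected by one-to-one continuous transformations of $\tau$. On $[0,1]$, the pair consisting of mean and variance is equivalent to $(EX,EX^2)$, whose range is not a triangle. So this pair has no continuous universally least favorable family.

## 4. Real Parameters.

For $k=1$, the set $S$ has two points and there are two possible groups. In Section 4.1 we describe the parameters belonging to each. Section 4.2 treats measures of spread, and Section 4.3 gives the estimators.

### 4.1 Means and Quadratic Functionals.

For a symmetric function $h$ on $\mathcal X^2$ and $m\ge2$, put

$$\kappa_m(x_1,\dots,x_m)=\sum_M(-1)^{|M|}\frac{(m-|M|-1)!}{(m-1)!}\prod_{\{i,j\}\in M}h(x_i,x_j). \tag{4.1}$$

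The sum is over all sets $M$ of disjoint pairs from $\{1,\dots,m\}$, including the empty set. For example, $\kappa_2=1-h$, and $2\kappa_3=2-h(x_1,x_2)-h(x_1,x_3)-h(x_2,x_3)$.

**Theorem 4.1.** *A nonconstant weakly continuous real function $\tau$ on $\mathcal F$ has a universally least favorable family if and only if it is a continuous strictly monotone function of one of the following:*

*(i) a mean $\int\alpha\,dF$, with $\alpha$ continuous;*

*(ii) a functional $\theta(F)=\frac12\iint h\,dF\,dF$, where $h$ is continuous, symmetric and nonnegative, $\kappa_m\ge0$ for every $m\ge2$, and there are points $a_0,a_1$ with $h(a_0,a_0)=h(a_1,a_1)=0$ and $h(a_0,a_1)=1$.*

**Proof.** Let $W$ be binomial $(n,p)$, and put $Y=\min(W,n-W)$ and $\theta=p(1-p)$. As in Ferguson and Kuo (1994, Section 4.2),

$$\mathrm P(Y=y)=\binom ny\theta^yq_{n-2y}(\theta), \tag{4.2}$$

where $q_0=1$ and, for $m\ge1$,

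$$q_m(\theta)=p^m+(1-p)^m=\sum_{0\le j\le m/2}\frac m{m-j}\binom{m-j}{j}(-\theta)^j.$$

If $\theta(F)=\frac12\iint h\,dF\,dF$, the kernel of $\theta^j$ in $m$ variables is the average of $2^{-j}\prod h$ over the $m!/(2^jj!(m-2j)!)$ sets of $j$ disjoint pairs. Substituting this shows that the kernel of $q_m(\theta)$ is $\kappa_m$.

Suppose a family exists. Apply Theorem 3.1, with $S=\{a_0,a_1\}$ and $p$ the mass at $a_1$. If $G$ is trivial, then $T_1$ shows that $p$ extends to a mean. By (a), $\tau$ is a one-to-one continuous function of that mean, which is (i).

If $G$ exchanges the two points, let $h(x_1,x_2)$ be the conditional probability that $T_2$ is the count vector $(1,1)$. Then $\theta(F)=p(1-p)$ whenever $\tau(F)=\tau(p)$. So $\tau$ is a one-to-one continuous function of $\theta$, and $h$ has the stated values on $S$. By uniqueness of symmetric kernels, $\kappa_m$ is the conditional probability that $T_m$ is the orbit of $(m,0)$. Hence $\kappa_m\ge0$, which is (ii).

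Conversely, case (i) follows from Corollary 3.1. In case (ii), we have $q_m(\theta(F))\ge0$ for all $m$. If $\theta>1/4$, the roots of $p(1-p)=\theta$ are $\sqrt\theta\,e^{\pm i\gamma}$ with $0<\gamma<\pi/2$. Then $q_m(\theta)=2\theta^{m/2}\cos m\gamma$ is negative for some $m$. So $0\le\theta(F)\le1/4$, and (a) holds for $S=\{a_0,a_1\}$ with the two points exchanged.

The functions (4.2), evaluated at $\theta(F)$, are products of functions with nonnegative kernels. Their symmetric kernels are therefore nonnegative, and by uniqueness they sum to 1. This gives (b). ∎

In both cases, $\tau$ attains its maximum or its minimum at a point mass. The third central moment on $[0,1]$ and the covariance on $[0,1]^2$ vanish at point masses and take both signs. So neither has a universally least favorable family.

The infinitely many inequalities in (ii) follow from a single one. The proof uses inclusion and exclusion for events that are either incompatible or independent. This device is familiar from Shearer (1985) and from the theory of one-dependent hard-core processes; see Holroyd and Liggett (2016).

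**Lemma 4.1.** *Suppose $h$ is symmetric and, for some $\alpha:\mathcal X\to[0,1]$,*

$$0\le h(x,x')\le H(x,x'):=\alpha(x)(1-\alpha(x'))+\alpha(x')(1-\alpha(x)). \tag{4.3}$$

*Then $\kappa_m\ge0$ for every $m\ge2$.*

**Proof.** Fix $x_1,\dots,x_m$. Place the indices in a uniformly random cyclic order. Independently, toss coins $\epsilon_i$ with success probabilities $\alpha(x_i)$. If $j$ immediately follows $i$, and $\epsilon_i=1$ and $\epsilon_j=0$, mark the arc $(i,j)$ with probability $h(x_i,x_j)/H(x_i,x_j)$, using a further independent toss. Here $0/0=0$.

Two marked arcs never share an index. A given set of $l$ disjoint ordered pairs occurs among the arcs of the cycle with probability $(m-l-1)!/(m-1)!$. Given this, those arcs are marked independently. The marking probabilities for the two orientations of $\{i,j\}$ add up to $h(x_i,x_j)$. By inclusion and exclusion, (4.1) is therefore the probability that no arc is marked. ∎

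When $h(x,a_0)+h(x,a_1)=1$ for all $x$, condition (4.3) is also necessary for (ii). Indeed, with $\alpha(x)=h(x,a_0)$, formula (4.1) gives $6\kappa_4(a_0,a_1,x,x')=H(x,x')-h(x,x')$.

### 4.2 Measures of Spread.

Let $\mathcal X=[0,1]$, and write $\tau(X)$ for the value of $\tau$ at the distribution of $X$. By a *measure of spread* we mean a nonnegative function $\tau$, not identically zero, such that $\tau(aX+b)=|a|\,\tau(X)$ whenever $X$ and $aX+b$ both take values in $[0,1]$.

**Theorem 4.2.** *A weakly continuous measure of spread on $[0,1]$ has a universally least favorable family if and only if*

$$\tau(F)=c\,\big(E|X-X'|^r\big)^{1/r}$$

*for some $c>0$ and $1\le r<\infty$. The family may then be taken to be concentrated on the Bernoulli distributions.*

**Proof.** For $r\ge1$, we have $|x-x'|^r\le|x-x'|\le x+x'-2xx'$. So Lemma 4.1 applies with $\alpha(x)=x$, and (ii) holds with $a_0=0$ and $a_1=1$.

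Conversely, suppose a family exists. Since $\tau$ vanishes at every point mass, case (i) of Theorem 4.1 would make it constant. So $\tau=\omega(\theta)$ with $\theta$ as in (ii). Here $\omega(0)=0$, $\omega$ is strictly increasing, and $h(x,x)=0$ for all $x$.

The distribution with masses $p$ and $1-p$ at $x$ and $x'$ has $\theta=h(x,x')p(1-p)$. Equivariance gives

$$\omega(h(x,x')u)=|x-x'|\,\omega(h(0,1)u),\qquad0\le u\le1/4 .$$

Take $(x,x')=(a_0,a_1)$. Since $\kappa_2\ge0$ gives $h\le1$, we find that $h(0,1)=1$. Hence $h(x,x')=g(|x-x'|)$, where $g$ is continuous and strictly increasing on $[0,1]$ and

$$\omega(g(s)u)=s\,\omega(u). \tag{4.4}$$

Applying (4.4) twice gives $g(ss')=g(s)g(s')$. So $g(s)=s^r$ for some $r>0$. With $u=1/4$, equation (4.4) shows that $\omega(\theta)$ is a multiple of $\theta^{1/r}$. Finally, $\kappa_3(0,\frac12,1)\ge0$ says that $1+2^{1-r}\le2$, that is, $r\ge1$. ∎

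The mean absolute deviation $E|X-EX|$ agrees with $E|X-X'|$ on the Bernoulli distributions but not on the uniform distribution. On the Bernoulli distributions, the fourth central moment is $\theta-3\theta^2$ with $\theta=p(1-p)$, which is not a multiple of a power of $\theta$. By Theorem 4.2, applied in the second case to the fourth root, neither has a universally least favorable family.

### 4.3 Minimax Estimators.

For a convex loss, the randomization can be removed. Let $\theta$ be as in Theorem 4.1(ii). For $0\le j\le n/2$, let $V_j$ be the average of $\prod_{\{i,i'\}\in M}\frac12h(X_i,X_{i'})$ over all sets $M$ of $j$ disjoint pairs from the sample, with $V_0=1$.

**Theorem 4.3.** *Let $L(\theta,a)$ be nonnegative and convex in $a$. Suppose that $\delta(Y)$, where $Y=\min(W,n-W)$, is minimax for estimating $\theta=p(1-p)$ from a binomial $(n,p)$ variable $W$. Write $E\,\delta(Y)=\sum_{j\le n/2}\gamma_j\theta^j$. Then $\sum_j\gamma_jV_j$ is minimax for estimating $\theta(F)$ over $\mathcal F$, and the two minimax risks are equal.*

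**Proof.** Regard $T_n$ as taking the values $0,\dots,\lfloor n/2\rfloor$, with distribution (4.2). The conditional mean of $\delta(T_n)$ given the sample is symmetric and has expectation $\sum_j\gamma_j\theta(F)^j$. By uniqueness of kernels, it equals $\sum_j\gamma_jV_j$.

By Jensen's inequality, its risk at $F$ is at most the binomial risk of $\delta$ at $\theta(F)$. No rule has smaller maximum risk, since $\mathcal F$ contains all distributions on $\{a_0,a_1\}$. ∎

Consider squared error loss and $\theta=\frac12E|X-X'|^r$ on $[0,1]$, with $r\ge1$. Ferguson and Kuo (1994, Theorem 4.3) show that for $n=3$ and $5\le n\le13$, a minimax rule for the binomial problem is

$$\delta(Y)=\frac1{1+s_n}\Big(\frac{Y(n-Y)}{n(n-1)}+\frac1{2ns_n}\Big),\qquad s_n=\sqrt{\frac{4n-6}{n(n-1)}} .$$

For these $n$, the estimator $(V_1+1/(2ns_n))/(1+s_n)$ is therefore minimax for every $r\ge1$. With $r=1$, twice this estimator is minimax for Gini's mean difference.

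For $n=4$, their Theorem 4.4 gives the binomial minimax rule numerically: $\delta(0)\approx.0715107$, $\delta(1)\approx.2024725$ and $\delta(2)\approx.2443337$. They leave the nonparametric problem open. By Theorem 4.3, it is solved by

$$\delta(0)+4\big(\delta(1)-\delta(0)\big)V_1+\big(2\delta(0)-8\delta(1)+6\delta(2)\big)V_2\approx.07151+.52385\,V_1-.01076\,V_2,$$

where, for $r=2$, $V_1$ is the usual unbiased estimate of the variance.

## References.

Basu, D. (1978) On partial sufficiency: a review. *J. Statist. Plann. Inference* **2**, 1-13.

Blackwell, D. (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265-272.

Ferguson, T. S. and Kuo, L. (1994) Minimax estimation of a variance. *Ann. Inst. Statist. Math.* **46**, 295-308.

Hájek, J. (1967) On basic concepts of statistics. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1**, 139-162.

Halmos, P. R. (1946) The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34-43.

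Hodges, J. L. and Lehmann, E. L. (1950) Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, 182-197.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Holroyd, A. E. and Liggett, T. M. (2016) Finitely dependent coloring. *Forum Math. Pi* **4**, e9.

Huber, P. J. and Strassen, V. (1973) Minimax tests and the Neyman-Pearson lemma for capacities. *Ann. Statist.* **1**, 251-263.

Martinez-Taboada, D. and Ramdas, A. (2026) Sharp empirical Bernstein inequalities for the variance of bounded random variables. *Proc. 43rd International Conference on Machine Learning.* arXiv:2505.01987.

Maurer, A. and Pontil, M. (2009) Empirical Bernstein bounds and sample variance penalization. *Proc. 22nd Conference on Learning Theory.* arXiv:0907.3740.

Seever, G. L. (1966) Nonnegative projections on $C_0(X)$. *Pacific J. Math.* **17**, 159-166.

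Shearer, J. B. (1985) On a problem of Spencer. *Combinatorica* **5**, 241-245.
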